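\documentclass[10pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\pushsum}{\textsc{Push-Sum}\xspace}
\newcommand{\pushdg}{\textsc{Push-DIGing}\xspace}
\newcommand{\mgpushdg}{\textsc{MG-Push-DIGing}\xspace}

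\title{Trading Skewness for Speed on Digraphs:\\ Sharp Trade-off, Lower Bound, and Optimal Mixing Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang, Huang, Xin and Yuan introduced the equilibrium skewness $\kappa_\pi$ of a column-stochastic mixing matrix as a cost of directed communication. This paper treats skewness as a budget and asks how much speed it buys when the network is fixed and the weights are free. We prove that every strongly connected digraph with $n$ nodes and diameter $D$ carries, for each $\kappa\ge(2n)^4$, a static matrix with $\kappa_\pi\le\kappa$ under which \pushsum reaches accuracy $1/\kappa$ in $O(D+D^2/\ln\kappa)$ rounds. This order is optimal on every bidirectional tree. We also find the exact exponent of the trade-off. In the worst case, a convergence factor of $1/\cosh\theta$ costs skewness $e^{(\ell-1)\theta}$ up to polynomial factors, where $\ell$ is the round-trip radius. Thus one-way links do not worsen the trade-off, although they can force the generalized spectral gap to be small for all weights. With the new matrices, the unmodified \mgpushdg algorithm attains the diameter lower bound for decentralized stochastic non-convex optimization without logarithmic factors.
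\end{abstract}

\section{Introduction}

Consider $n$ nodes that communicate over a strongly connected digraph $\cG$ in order to solve
\begin{equation}\label{eq:problem}
\min_{x\in\RR^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\EE_{\xi_i\sim\mathcal D_i}[F(x;\xi_i)].
\end{equation}
The loss $f_i$ is smooth, may be non-convex, and is sampled only by node $i$. Many methods for this problem average through \pushsum~\cite{Kempe,NOS}, which repeatedly applies a column-stochastic matrix $W$ supported on the links. The links are usually dictated by the hardware, but the weights can be chosen.

\subsection{Influence of a given mixing matrix is understood}

Let $\pi$ be the equilibrium vector of $W$, so that $W\pi=\pi$ and $\one^\top\pi=1$, and let $\Pi=\mathrm{diag}(\pi)$. Liang, Huang, Xin and Yuan~\cite{LHXY} describe $W$ by its generalized spectral gap $1-\beta_\pi$ and its equilibrium skewness $\kappa_\pi$, where
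\[
\beta_\pi:=\big\|\Pi^{-1/2}(W-\pi\one^\top)\Pi^{1/2}\big\|_2,\qquad \kappa_\pi:=\max_i\pi_i/\min_i\pi_i .
\]
They identify $(1+\ln\kappa_\pi)/(1-\beta_\pi)$ as the worst-case network factor for \eqref{eq:problem}. Their \mgpushdg algorithm nearly attains it, using $O(\ln(n\kappa_\pi)/(1-\beta_\pi))$ gossip rounds per iteration.

\subsection{The value of skewness on a given digraph remains unknown}

At a fixed gap, more skewness makes this bound worse. On a fixed graph, however, the gap is not fixed. Symmetric weights on an undirected path have a gap of $O(n^{-2})$, while weights biased toward one end have a constant gap and $\ln\kappa_\pi=O(n)$~\cite{HB}. Since skewness enters the network factor only through its logarithm, the biased weights are better by a factor of order $n$.

This device does not carry over directly to digraphs. A one-way link has no reverse link to be biased against, and $\pi$ is no longer determined by ratios of neighboring weights. On a directed ring, every matrix has $1-\beta_\pi=O(n^{-2})$, however skewed it is (Sec.~\ref{sec:examples}). We therefore ask:
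\begin{itemize}
\item How fast can \pushsum be made on an arbitrary digraph if the skewness may be as large as $\kappa$?
\item How much skewness does a prescribed speed require, and which networks require the most?
\item What does the best use of skewness give for problem \eqref{eq:problem}?
\end{itemize}

\subsection{Main results}

Let $D$ be the diameter of $\cG$. Let $\ell\le2D$ be its round-trip radius, that is, the least length within which some node can reach any other node and return.

\subsubsection{A trade-off on every digraph}
For every $\cG$ and every $\theta>0$, we construct a matrix under which \pushsum converges with factor at most $\sech\theta=1/\cosh\theta$ per round, and whose skewness satisfies
\begin{equation}\label{eq:intro}
\kappa_\pi\le \frac{2n}{(1-e^{-\theta})^2}\,e^{(\ell-1)\theta}.
\end{equation}
The convergence bound is non-asymptotic (Theorem~\ref{thm:main}). It shows that a budget $\kappa\ge(2n)^4$ suffices to average in $O(D+D^2/\ln\kappa)$ rounds. To our knowledge, this is the first sharp trade-off between skewness and averaging time on general networks. Table~\ref{tab:compare} compares it with earlier designs.

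\subsubsection{Lower bound}
Every tree with $n\ge3$ needs $\Omega(D+D^2/\ln\kappa)$ rounds. On every tree of even diameter, the factor $\sech\theta$ requires $\kappa_\pi\ge e^{(\ell-1)\theta}/(2n)$. Hence the exponent in \eqref{eq:intro} is exact, and the undirected path is as hard as any digraph with the same round-trip radius.

\subsubsection{The two metrics and \mgpushdg revisited}
On every undirected graph, the best value of $\ln(n\kappa_\pi)/(1-\beta_\pi)$ is $\Theta(D+\ln n)$. On digraphs, the best generalized spectral gap is limited by the lengths of ears (Theorem~\ref{thm:gap}). Our construction does not rely on that gap, and it lets \mgpushdg converge on every digraph at the rate
\[
O\Big(\frac{\sigma\sqrt{L\Delta}}{\sqrt{nT}}+\frac{DL\Delta}{T}\Big)
\]
with one static matrix. Here $T$ counts rounds, $\sigma^2$ is the gradient variance, $L$ is the smoothness constant, and $\Delta$ is the initial gap in function value.

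\begin{table}[t]
\centering
\caption{Static weights for averaging. Times are for constant accuracy, and $\rho$ is the asymptotic convergence factor.}
\label{tab:compare}
\begin{tabular}{llll}
\toprule
Design & Networks & Skewness & Guarantee\\
\midrule
Root-biased tree~\cite{OT} & general & unrestricted & $\rho$ arbitrarily small\\
Constant bias~\cite{HB} & lattices & $e^{O(D)}$ & $1-\rho=\Omega(1)$ in fixed dimension\\
Weighted search tree~\cite{OZ} & undirected & $O(n)$ & time $O(D^2\ln n)$\\
Corollary~\ref{cor:time} & every digraph & any $\kappa\ge(2n)^4$ & time $O(D+D^2/\ln\kappa)$\\
\midrule
Theorem~\ref{thm:lower} (lower bound) & every tree & any $\kappa\ge n$ & time $\Omega(D+D^2/\ln\kappa)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

Weight design with a prescribed equilibrium goes back to \cite{XB,BDX}. Lau, Tung and Wang~\cite{LTW} relate its directed version to vertex expansion. Three works that relax the equilibrium are closest to this paper. Olshevsky and Tsitsiklis~\cite{OT} observe that a strong bias toward a root makes the convergence factor arbitrarily small, whereas a nearly uniform equilibrium forces quadratic time on a path. Hao and Barooah~\cite{HB} obtain a size-independent rate on lattices from asymmetric weights. Olesker-Taylor and Zanetti~\cite{OZ} obtain uniform mixing time $O(D^2\ln n)$ on every undirected graph, with an equilibrium that is close to uniform in total variation, a property that we give up. The idea that bias can accelerate consensus belongs to these works. We determine the rate of exchange and attain it on all digraphs.

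Averaging in time of order $D$ is also possible with a schedule of different matrices~\cite{HJOV,OZ,LD} or with an enlarged state space~\cite{AST}. Here the \pushsum recursion is unchanged and the matrix is fixed.

The metrics of \cite{LHXY} have been carried over to row-stochastic matrices~\cite{LCLY}, heavy-tailed noise~\cite{WLL}, and generalization bounds~\cite{LSCS}, all for a given matrix. Recent designs of directed weights address broadcast communication~\cite{NH} and data heterogeneity~\cite{DW}. The customary out-degree weights can have factorial skewness~\cite{ACP}.

Our proofs use several classical tools. The lower bound adapts the Chebyshev argument of \cite{CFM} and applies the Carne--Varopoulos inequality~\cite{Carne,Var}. The upper bound uses the Doob transform~\cite{LP}, a first-entrance last-exit decomposition~\cite{MT}, and the Knaster--Kuratowski--Mazurkiewicz (KKM) lemma~\cite{KKM}. The main new step is Lemma~\ref{lem:balance}.

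\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, where $n\ge2$, and $\one$ for the all-ones vector. The length of a shortest directed path from $i$ to $j$ is $\dist(i,j)$, and $D=\max_{i,j}\dist(i,j)$. Undirected graphs, including trees, are viewed as digraphs with links in both directions. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O,\Omega,\Theta$ hide absolute constants only. We often use
\begin{equation}\label{eq:lncosh}
1/\ln\cosh\theta\asymp\theta^{-1}+\theta^{-2},\qquad\theta>0.
\end{equation}

\section{Measuring speed and skewness}

\subsection{Mixing matrices on a digraph}
\begin{definition}[\textsc{Admissible matrices}]
The set $\cW(\cG)$ consists of the non-negative, primitive, column-stochastic matrices $W$ such that $W_{ij}=0$ whenever $i\ne j$ and $\cG$ has no link from $j$ to $i$.
\end{definition}
A matrix may leave links unused. We call $W$ \emph{reversible} if $W_{ij}\pi_j=W_{ji}\pi_i$ for all $i,j$. On a tree every admissible matrix is reversible, because each edge is a cut and the equilibrium flows across a cut balance. Let $\rho$ be the spectral radius of $W-\pi\one^\top$. Then $\rho\le\beta_\pi$, with equality when $W$ is reversible.

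\subsection{Averaging time of Push-Sum}
Given inputs $z\in\RR^n$ with mean $\bar z$, \pushsum outputs $[W^kz]_i/v_i^{(k)}$ at node $i$ after $k$ rounds, where $v^{(k)}=W^k\one$. Applying $W^k$ to $\pi/\max_i\pi_i\le\one\le\pi/\min_i\pi_i$ and using $\one^\top v^{(k)}=n$ gives, as in \cite{LHXY},
\begin{equation}\label{eq:v}
\kappa_\pi^{-1}\le v_i^{(k)}\le\min\{n,\kappa_\pi\}.
\end{equation}

\begin{definition}[\textsc{Averaging time}]
Let
\[
e_k:=\max_{\|z\|_\infty\le1}\max_i\Big|\frac{[W^kz]_i}{v_i^{(k)}}-\bar z\Big|,\qquad
\delta_k:=\max_{i,j}\Big|\frac{[W^k]_{ij}}{\pi_i}-1\Big| .
\]
The averaging time of $W$ is $t_\epsilon(W):=\min\{k:e_k\le\epsilon\}$.
\end{definition}

The quantity $\delta_k$ is the uniform distance to equilibrium of the Markov chain $W^\top$, and $\rho=\lim_k\delta_k^{1/k}$. We also have
\begin{equation}\label{eq:edelta}
e_k\le4\delta_k .
\end{equation}
For $\delta_k\ge1/2$ this follows from $e_k\le2$. Otherwise, $|[W^k(z-\bar z\one)]_i|\le2n\pi_i\delta_k$ and $v_i^{(k)}\ge n\pi_i/2$.

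\subsection{Round-trip radius}
\begin{definition}[\textsc{Round-trip radius}]
Let $\ell:=\min_r\max_u\{\dist(r,u)+\dist(u,r)\}$. A minimizer $r$ is called a root.
\end{definition}
We have $D/2\le\ell\le2D<2n$. On an undirected graph, $\ell$ is twice the radius. On a tree of even diameter, $\ell=D$.

\section{Lower bound on the price of speed}

We first show how much skewness is unavoidable on undirected networks. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $\cG$ be undirected and let $W\in\cW(\cG)$.
\begin{enumerate}
\item If $\beta_\pi\le\sech\theta$ for some $\theta>0$, then
$\displaystyle\kappa_\pi\ge\max\Big\{\frac{e^{(D-1)\theta}}{2n},\frac{e^{(\ell-2)\theta}}{4n^2}\Big\}$.
\item If $W$ is reversible, $D\ge2$, $\kappa\ge\max\{n,\kappa_\pi\}$ and $0<\epsilon\le1/4$, then
\[
t_\epsilon(W)\gtrsim\Big(D+\frac{D^2}{\ln\kappa}\Big)\Big(1+\frac{\ln(1/\epsilon)}{\ln\kappa}\Big).
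\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Trees.} On a tree, both parts apply to all admissible matrices, and $\beta_\pi=\rho$. The theorem then limits the actual speed of \pushsum under every choice of weights.

\section{Tilted mixing matrices}\label{sec:tilt}

We now match the lower bound for trees on every digraph.

\subsection{Construction}
Fix a root $r$ and a number $c>1$. For each $u\ne r$, let the \emph{round trip} $\Gamma_u$ be a shortest path from $r$ to $u$ followed by a shortest path from $u$ to $r$. Its length is $\ell_u\le\ell$. For a probability vector $\mu$ on $[n]\setminus\{r\}$, define the flow
\[
Q_{ij}:=\sum_{u\ne r}\mu_u\cdot\#\{\text{steps of $\Gamma_u$ from $i$ to $j$}\},\qquad q_i:=\sum_jQ_{ij}=\sum_jQ_{ji}.
\]
A round trip leaves $r$ once and leaves any other node at most twice. Hence
\begin{equation}\label{eq:q}
q_r=1,\qquad \mu_i\le q_i\le2\quad(i\ne r),\qquad \sum_iq_i=\sum_u\mu_u\ell_u .
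\end{equation}
On the nodes with $q_i>0$, consider the irreducible walks $S_{ij}=Q_{ij}/q_i$ and $S^*_{ij}=Q_{ji}/q_i$. Let $\tau\ge0$ be the first time at which a walk is at $r$, and put $h_i=\EE_i^{S}[c^{-\tau}]$ and $h_i^*=\EE_i^{S^*}[c^{-\tau}]$. Equivalently, $h_r=h_r^*=1$ and
\begin{equation}\label{eq:h}
\sum_jQ_{ij}h_j=c\,q_ih_i,\qquad \sum_jQ_{ji}h_j^*=c\,q_ih_i^*\qquad(i\ne r).
\end{equation}
Away from the root, $h_i$ and $h_i^*$ lie in $(0,1/c]$.

When all entries of $\mu$ are positive, we define the \emph{tilted matrix} $W=W(\mu,c)$ by
\begin{equation}\label{eq:W}
W_{ji}=\frac{Q_{ij}h_j}{c\,q_ih_i}\quad(i\ne r),\qquad
W_{jr}=\frac{c-1}{c}\,Q_{rj}h_j\quad(j\ne r),\qquad
W_{rr}=1-\sum_{j\ne r}W_{jr}.
\end{equation}
Away from $r$, this is a Doob transform of $S$, which draws mass toward the root. The root releases its mass slowly enough to suppress oscillations.

\begin{lemma}\label{lem:tilt}
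For every positive $\mu$ and every $c>1$, the matrix $W(\mu,c)$ belongs to $\cW(\cG)$ and satisfies
\[
\kappa_\pi\le\frac{1}{(c-1)\min_{u\ne r}\mu_uh_uh_u^*},\qquad \delta_k\le4n\kappa_\pi^2\,c^{-k}\quad\text{for all }k\ge0 .
\]
\end{lemma}

It remains to keep every product $\mu_uh_uh_u^*$ large. The difficulty is that round trips cross. A walk has no memory of the round trip that it was following, so it can be diverted at every crossing, and raising $\mu_u$ to help one node may harm others. The next lemma shows that some $\mu$ serves all nodes at once, with the same exponent as on a path.

\begin{lemma}\label{lem:balance}
Let $c=\cosh\theta$ with $\theta>0$. There is a positive probability vector $\mu$ such that $\mu_uh_uh_u^*\ge e^{-\ell\theta}/n$ for every $u\ne r$.
\end{lemma}

The two lemmas are proved in Appendices~\ref{app:tilt} and~\ref{app:balance}.

\subsection{The optimal trade-off}
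Combining the lemmas gives our main theorem.

\begin{theorem}[\textsc{Skewness--speed trade-off}]\label{thm:main}
For every strongly connected digraph $\cG$ and every $\theta>0$, there is $W\in\cW(\cG)$ such that
\[
\kappa_\pi\le\frac{n\,e^{\ell\theta}}{\cosh\theta-1}=\frac{2n\,e^{(\ell-1)\theta}}{(1-e^{-\theta})^2},
\qquad
\delta_k\le4n\kappa_\pi^2\,(\sech\theta)^k\quad\text{for all }k\ge0.
\]
In particular, $\rho\le\sech\theta$.
\end{theorem}

Given a budget $\kappa\ge(2n)^4$, let $W_\kappa$ be this matrix for $\theta=\ln\kappa/(4\ell)$. Then $\theta\ge1/\ell$, so $\cosh\theta-1\ge1/(2\ell^2)$ and $\kappa_\pi\le2n\ell^2\kappa^{1/4}\le\kappa$. By \eqref{eq:edelta},
\[
t_\epsilon(W_\kappa)\le\big\lceil\ln(16n\kappa^2/\epsilon)/\ln\cosh\theta\big\rceil .
\]
Together with \eqref{eq:lncosh} and Theorem~\ref{thm:lower}, this proves the following.

\begin{corollary}[\textsc{Optimal averaging time}]\label{cor:time}
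Let $\kappa\ge(2n)^4$ and $0<\epsilon\le1/4$. On every strongly connected digraph,
\[
\min\{t_\epsilon(W):W\in\cW(\cG),\ \kappa_\pi\le\kappa\}\lesssim\Big(D+\frac{D^2}{\ln\kappa}\Big)\Big(1+\frac{\ln(1/\epsilon)}{\ln\kappa}\Big).
\]
The reverse inequality holds on every tree with $n\ge3$.
\end{corollary}

\noindent\textbf{Sharpness of the exponent.} Let $\theta\ge1/\ell$. On any digraph, skewness $O(n^3)e^{(\ell-1)\theta}$ suffices for $\rho\le\sech\theta$. On any tree of even diameter, skewness $e^{(\ell-1)\theta}/(2n)$ is necessary. This is a worst-case statement: some digraphs, such as the directed ring, need much less.

\smallskip
\noindent\textbf{Finite precision.} Large skewness calls for a wide exponent range, but not for a long mantissa. Each entry of $W^kz$ is a sum of inputs multiplied by non-negative path weights. In floating-point arithmetic with unit roundoff $\mathsf u\ll1/(nk)$ and no underflow, each term changes by a factor $1+O(nk\mathsf u)$. The output of \pushsum therefore changes by $O(nk\mathsf u)\|z\|_\infty$, regardless of $\kappa_\pi$.

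\subsection{Explicit weights}
Lemma~\ref{lem:balance} rests on a topological argument, and we do not know how to compute its $\mu$ in polynomial time. The uniform $\mu$ needs only shortest paths and the linear systems \eqref{eq:h}, and it loses little (Appendix~\ref{app:explicit}).

\begin{proposition}\label{prop:explicit}
Let $\mu$ be uniform.
\begin{enumerate}
\item If $\cG$ is undirected and all round trips follow one breadth-first search tree rooted at $r$, then $W(\mu,\cosh\theta)$ is reversible and satisfies both bounds of Theorem~\ref{thm:main}.
\item On every digraph, $W(\mu,c)$ has $\kappa_\pi\le\frac{n}{c-1}\min\{(2nc)^\ell,(2n)^{6\ell\sqrt{c-1}}\}$. For $\kappa\ge(2n)^9$, a suitable $c$ attains the bound of Corollary~\ref{cor:time} within a factor $O(\ln^2n)$, and within a constant factor if $\kappa>(2n)^{9\ell}$.
\end{enumerate}
\end{proposition}
In the first case, the untilted walk $S$ uses the subtree-size edge weights of \cite{OZ}.

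\subsection{The best generalized spectral gap}
We next ask how much of this speed is visible in $\beta_\pi$. An \emph{ear} of a node set $B$ is a directed walk of length at least two whose ends lie in $B$ and whose interior nodes are distinct and lie outside $B$. The \emph{ear width} $\omega$ of $\cG$ is the least integer such that some single node can be grown to $[n]$ by repeatedly adding ears of length at most $\omega$.

\begin{theorem}\label{thm:gap}
\begin{enumerate}
\item Let $\cG$ be undirected. For $\theta\ge1/\ell$,
\[
\inf\{\ln\kappa_\pi:W\in\cW(\cG),\ \beta_\pi\le\sech\theta\}=\ell\theta+O(\theta+\ln n).
\]
Moreover, $\inf_{W\in\cW(\cG)}\ln(n\kappa_\pi)/(1-\beta_\pi)\asymp D+\ln n$.
\item On every strongly connected digraph,
$\displaystyle\frac1{64\omega^2}\le\sup_{W\in\cW(\cG)}(1-\beta_\pi)\le\frac{7\ln n}{\omega}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:gap}. Undirected graphs have $\omega=2$, as does the skewed network constructed in \cite{LHXY}, so they admit a constant gap. Digraphs with $\omega\gg\ln n$ do not. In particular, the informal Proposition~1 of \cite{LHXY} must be read as its formal version is stated, namely for one particular digraph of each size.

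\section{MG-Push-DIGing with tilted weights}

\begin{assumption}[\textsc{Losses and oracles}]\label{ass}
Each $\nabla f_i$ is $L$-Lipschitz, and $f(x^{(0)})-\inf f\le\Delta$, where $L,\Delta>0$. Stochastic gradients are unbiased, have variance at most $\sigma^2$, and use independent samples.
\end{assumption}

\mgpushdg~\cite{LHXY} starts from $x_i^{(0)}=w_i^{(0)}=x^{(0)}$, $v^{(0)}=\one$ and $\vy^{(0)}=\vg^{(0)}$. It then iterates
\begin{align*}
\vx^{(k+1)}&=W^R(\vx^{(k)}-\gamma\vy^{(k)}),& v^{(k+1)}&=W^Rv^{(k)},\\
w_i^{(k+1)}&=x_i^{(k+1)}/v_i^{(k+1)},& \vy^{(k+1)}&=W^R(\vy^{(k)}+\vg^{(k+1)}-\vg^{(k)}).
\end{align*}
Bold symbols stack the local vectors as rows, and a bar denotes an average over nodes. The vector $g_i^{(k)}$ is the mean of $R$ stochastic gradients of $f_i$ at $w_i^{(k)}$. With $T=KR$, running $K$ iterations takes $2T$ communication rounds and $O(T)$ samples per node. Let $\zeta^2=n^{-1}\sum_i\|\nabla f_i(x^{(0)})\|^2$.

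\begin{theorem}[\textsc{Convergence of MG-Push-DIGing}]\label{thm:opt}
Let Assumption~\ref{ass} hold, let $\kappa\ge(2n)^4$, and take $W=W_\kappa$ with $\theta=\ln\kappa/(4\ell)$. Set
\[
R=\Big\lceil\frac{\ln(8n\kappa^3)}{\ln\cosh\theta}\Big\rceil=O\Big(D+\frac{D^2}{\ln\kappa}\Big),\qquad
\gamma=\min\Big\{\frac1{2L},\sqrt{\frac{nR\Delta}{LK\sigma^2}}\Big\}.
\]
Then
\[
\frac1K\sum_{k=0}^{K-1}\EE\|\nabla f(\bar x^{(k)})\|^2\le\frac{4\sigma\sqrt{L\Delta}}{\sqrt{nT}}+\frac{R\,(4L\Delta+12\zeta^2/\kappa^2)}{T}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:opt}.

\smallskip
\noindent\textbf{Comparison with the diameter lower bound.} If also $\ln\kappa\ge D$ and $\kappa^2\ge\zeta^2/(L\Delta)$, the second term is $O(DL\Delta/T)$. The rate then matches the lower bound of Lu and De Sa~\cite{LD} over networks of diameter $D$, which they attain on undirected graphs with a schedule of matrices.

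\smallskip
\noindent\textbf{Transient time.} For fixed $L,\Delta,\sigma$ and such $\kappa$, the first term dominates after $O(nD^2)$ rounds. On the directed ring this is $O(n^3)$. The estimate $n(1+\ln\kappa_\pi)^2/(1-\beta_\pi)^2$ of \cite{LHXY} is $\Omega(n^5)$ there for every matrix. Multi-round gossip is essential to our proof, and we make no such claim for single-round \pushdg.

\section{Examples}\label{sec:examples}

\subsection{The undirected path}
For large $n$, Corollary~\ref{cor:time} gives the optimal time to constant accuracy. It is $\Theta(n^2/\ln n)$ for $\kappa=(2n)^4$, and $\Theta(n^{2-\alpha})$ for $\kappa=\exp(n^\alpha)$ with fixed $0<\alpha\le1$. Further skewness does not reduce it below order $n$.

\subsection{The directed ring}
Label the nodes $0,\dots,n-1$ along the ring, with $r=0$. Then $h_i=c^{i-n}$ and $h_i^*=c^{-i}$ for $i\ne0$. In \eqref{eq:W}, the root forwards the fraction $(c-1)c^{-n}$ of its mass and all other nodes forward everything. For $c=n^{1/n}$, we get $\kappa_\pi=c^n/(c-1)\le n^2/\ln n$, and Lemma~\ref{lem:tilt} gives $t_{1/n}(W)=O(n)$.

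Now take any $W\in\cW(\cG)$. All links carry the same equilibrium flow $a\le\min_i\pi_i$. Let $\varphi_i$ be $\min\{i,n-i\}$ minus its $\pi$-mean, so that $\sum_i\varphi_i^2\gtrsim n^3$. Then
\[
(1-\beta_\pi)\,a\sum_i\varphi_i^2\le\sum_i\pi_i\varphi_i[(I-W^\top)\varphi]_i=\frac a2\sum_i(\varphi_i-\varphi_{i+1})^2\le\frac{an}2 .
\]
Hence $1-\beta_\pi=O(n^{-2})$. It follows that Theorem~\ref{thm:main} cannot be obtained by bounding $\beta_\pi$.

\subsection{Two stars}
Some polynomial threshold on $\kappa$ is necessary in Corollary~\ref{cor:time}. Join the centers of two stars with $n/2$ nodes each, so that $D=3$, and let $z$ be the indicator of the first star. By \eqref{eq:v}, at most $\kappa_\pi$ units of $W^kz$ or of $v^{(k)}$ cross the bridge in each direction per round. After $k$ rounds, the second star holds at most $k\kappa_\pi$ units of the former and at least $n/2-k\kappa_\pi$ units of the latter. Accuracy $1/4$ requires their ratio to be at least $1/4$. Thus $t_{1/4}(W)\ge n/(10\kappa_\pi)$.

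\section{Conclusion}
On a fixed network, equilibrium skewness can be exchanged for speed. The worst-case exchange is the same on digraphs as on trees: a budget $\kappa\ge(2n)^4$ gives averaging time $\Theta(D+D^2/\ln\kappa)$, and the exponent of the trade-off is $\ell-1$. With these weights, \mgpushdg attains the diameter lower bound. The design requires knowledge of the graph. It remains open whether the weights of Lemma~\ref{lem:balance} can be found in polynomial time, and what the optimal trade-off is on an individual digraph that is not a tree.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\noindent(Part 1.) Let $A$ be the symmetric part of $\Pi^{-1/2}W\Pi^{1/2}$. It fixes $\sqrt\pi$, and its other eigenvalues lie in $[-\beta_\pi,\beta_\pi]$. Since $\cG$ is undirected, $A_{ij}=0$ when $\dist(i,j)>1$.

Fix $i\ne j$, let $m=\dist(i,j)-1$, and let $C_m$ be the Chebyshev polynomial of degree $m$. As $|C_m|\le1$ on $[-1,1]$,
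\[
C_m(A\cosh\theta)=\cosh(m\theta)\sqrt\pi\sqrt\pi^\top+B\qquad\text{with }\|B\|_2\le1 .
\]
The $(i,j)$ entry of the left side is zero. Therefore $\sqrt{\pi_i\pi_j}\,e^{m\theta}\le2$.

For a pair at distance $D$, use $\pi_i,\pi_j\ge1/(n\kappa_\pi)$ to obtain the first bound. For the second, let $i$ maximize $\pi_i$ and choose $j$ with $\dist(i,j)\ge\ell/2$. Then $\sqrt{\pi_i\pi_j}\ge1/(n\sqrt{\kappa_\pi})$ and $2m\ge\ell-2$.

\smallskip
\noindent(Part 2.) Put $s=\ln\kappa$ and $k=t_\epsilon(W)$. Note that $\kappa\ge n\ge3$. Each node is at distance at least $D/2$ from one end of a fixed diameter. So for one of these ends, $i$, the set $J=\{j:\dist(i,j)\ge D/2\}$ has at least $n/2$ elements. Let $z$ be the indicator of $J$. Then $[W^kz]_i/v_i^{(k)}\ge1/4$, which forces $k\ge D/2$.

For reversible $W$, the Carne--Varopoulos inequality~\cite{Carne,Var} states that
\[
[W^k]_{ij}\le2\sqrt{\pi_i/\pi_j}\,\exp\big(-\dist(i,j)^2/(2k)\big).
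\]
With \eqref{eq:v}, it gives $1/4\le2n\kappa^{3/2}e^{-D^2/(8k)}$, so $k\ge D^2/(40s)$. This proves the claim for $\epsilon\ge\kappa^{-2}$.

Now let $\epsilon<\kappa^{-2}$. Part~1 gives
\begin{equation}\label{eq:betalower}
\beta_\pi\ge\sech\frac{\ln(2n\kappa_\pi)}{D-1},
\end{equation}
so $\rho=\beta_\pi\ge\sech(6s/D)$. Take a real eigenvector $z$ of $W$ with eigenvalue $\pm\rho$ and $\|z\|_\infty=1$. It has $\bar z=0$, so \eqref{eq:v} yields $\epsilon\ge e_k\ge\rho^k/n$. Hence
\[
k\ge\frac{\ln(1/(n\epsilon))}{\ln\cosh(6s/D)}\ge\frac{s+\ln(1/\epsilon)}{3\ln\cosh(6s/D)},
\]
and \eqref{eq:lncosh} completes the proof. \qed

\section{Proof of Lemma~\ref{lem:tilt}}\label{app:tilt}

\noindent(Step 1: the equilibrium.) By \eqref{eq:h}, the matrix \eqref{eq:W} is column-stochastic. It is irreducible and has $W_{rr}\ge1/c$, so it belongs to $\cW(\cG)$. Define
\[
m_i=c\,q_ih_ih_i^*\quad(i\ne r),\qquad m_r=\frac c{c-1}.
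\]
Then $W_{ji}m_i=h_i^*Q_{ij}h_j$ unless $i=j=r$. Summing over $i$ and using \eqref{eq:h} gives $[Wm]_j=m_j$ for $j\ne r$. The same holds at $r$ because $W$ preserves sums. Thus $\pi$ is proportional to $m$. For $i\ne r$ we have $m_i\le2/c\le m_r$, so
\[
\kappa_\pi=\frac1{(c-1)\min_{i\ne r}q_ih_ih_i^*}.
\]
Since $q_i\ge\mu_i$, the first claim follows. This formula also gives $1/h_i\le(c-1)\kappa_\pi q_ih_i^*\le2\kappa_\pi$ for $i\ne r$, and likewise for $h^*$. Hence
\begin{equation}\label{eq:hlower}
1/h_i\le2\kappa_\pi,\qquad1/h_i^*\le2\kappa_\pi\qquad\text{for all }i .
\end{equation}

\noindent(Step 2: reaching the root.) Let $(Z_k)$ be the Markov chain with transition matrix $P=W^\top$. Its time reversal is $P^*_{ji}=\pi_iP_{ij}/\pi_j$. Write $\PP,\EE$ and $\PP^*,\EE^*$ for the two chains. For $i\ne r$,
\[
P_{ij}=\frac{S_{ij}h_j}{c\,h_i},\qquad P^*_{ij}=\frac{S^*_{ij}h^*_j}{c\,h^*_i}.
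\]
Consider a path from $i$ that first reaches $r$ at step $k$. Its probability under $P$ is $c^{-k}/h_i$ times its probability under $S$. Summing over such paths, and arguing in the same way for $P^*$, we obtain
\begin{equation}\label{eq:moment}
\EE_i[c^\tau]=1/h_i,\qquad\EE_i^*[c^\tau]=1/h_i^* .
\end{equation}

\noindent(Step 3: returning to the root.) Let $p_0=1$ and $p_t=\PP_r(Z_1,\dots,Z_t\ne r)$ for $t\ge1$. By \eqref{eq:W}, \eqref{eq:moment} and \eqref{eq:q},
\begin{equation}\label{eq:tail}
\sum_{t\ge1}p_tc^t=\sum_{j\ne r}P_{rj}\,\EE_j\Big[\sum_{t=1}^\tau c^t\Big]\le\sum_{j\ne r}P_{rj}\frac{c}{(c-1)h_j}=q_r=1 .
\end{equation}
Put $a_k=[P^k]_{rr}/\pi_r-1$ for $k\ge0$ and $a_k=-1$ for $k<0$. Conditioning on the last visit to $r$ gives $\sum_{t=0}^kp_t[P^{k-t}]_{rr}=1$. The mean return time is $\sum_{t\ge0}p_t=1/\pi_r$. Together these identities say that
\[
a_k=-\sum_{t\ge1}p_ta_{k-t}\qquad(k\ge0).
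\]
The bound $|a_k|\le c^{-k}$ holds for $k<0$. By \eqref{eq:tail} and induction, it holds for all $k$.

\smallskip
\noindent(Step 4: arbitrary endpoints.) Split each path from $i$ to $j$ that visits $r$ at its first and last visits, and reverse the last piece. This gives
\[
[P^k]_{ij}=\PP_i(Z_k=j,\ \tau>k)+\sum_{t+t'\le k}\PP_i(\tau=t)\,[P^{k-t-t'}]_{rr}\,\frac{\pi_j}{\pi_r}\,\PP_j^*(\tau=t').
\]
Let $\tau_1$ and $\tau_2$ be independent, with the laws of $\tau$ under $\PP_i$ and $\PP_j^*$. Then
\[
\frac{[P^k]_{ij}}{\pi_j}-1=\frac{\PP_i(Z_k=j,\ \tau>k)}{\pi_j}+\EE[a_{k-\tau_1-\tau_2}].
\]
By Markov's inequality and \eqref{eq:moment}, the first term is at most $n\kappa_\pi c^{-k}/h_i$. By Step~3, the second is at most $c^{-k}/(h_ih_j^*)$ in absolute value. Using \eqref{eq:hlower}, we conclude that $\delta_k\le(2n+4)\kappa_\pi^2c^{-k}\le4n\kappa_\pi^2c^{-k}$. \qed

\section{Proof of Lemma~\ref{lem:balance}}\label{app:balance}

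We first show that every $\mu$ is good on average, and then pass from the average to all nodes.

\smallskip
\noindent(Step 1: the average.) Let $\mu$ be any probability vector, possibly with zero entries. The sums below run over $u$ with $\mu_u>0$ and over nodes $i,j$ with $q_i,q_j>0$. At $i=r$, both relations in \eqref{eq:h} hold with ``$\le$'', because $h,h^*\le1$. Divide the relations by $h_i$ and $h_i^*$ respectively, sum over $i$, and use \eqref{eq:q}:
\begin{equation}\label{eq:sum}
\sum_u\mu_u\sum_{(i,j)\in\Gamma_u}\Big(\frac{h_j}{h_i}+\frac{h_i^*}{h_j^*}\Big)\le2\cosh\theta\sum_u\mu_u\ell_u .
\end{equation}
Here the steps of $\Gamma_u$ are counted with multiplicity.

Define $\theta_u\ge0$ by $h_uh_u^*=e^{-\ell_u\theta_u}$, and split the $2\ell_u$ ratios along $\Gamma_u$ into two groups. The first group consists of the $h$-ratios on the way from $r$ to $u$ and the $h^*$-ratios on the way back. It has $\ell_u$ members, whose product telescopes to $h_uh_u^*$. The remaining $\ell_u$ ratios have product $1/(h_uh_u^*)$. By the AM--GM inequality in each group, the inner sum in \eqref{eq:sum} is at least $\ell_u(e^{-\theta_u}+e^{\theta_u})$. Therefore
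\[
\sum_u\mu_u\ell_u\cosh\theta_u\le\cosh\theta\sum_u\mu_u\ell_u .
\]
Since $\cosh$ is convex and increasing on $[0,\infty)$, Jensen's inequality gives $\sum_u\mu_u\ell_u\theta_u\le\theta\sum_u\mu_u\ell_u\le\ell\theta$. The entropy of $\mu$ is at most $\ln n$, so
\begin{equation}\label{eq:avg}
\sum_u\mu_u\ln\frac1{\mu_uh_uh_u^*}\le\ell\theta+\ln n .
\end{equation}

\noindent(Step 2: a closed cover.) For $u\ne r$, let
\[
\mathcal C_u=\{\mu:\ \mu_u>0\text{ and }\mu_uh_uh_u^*\ge e^{-\ell\theta}/n\},
\]
where $h$ and $h^*$ are computed from $\mu$. By \eqref{eq:avg}, every $\mu$ lies in $\mathcal C_u$ for some $u$ in its support.

We check that $\mathcal C_u$ is closed. On $\mathcal C_u$ we have $\mu_u\ge e^{-\ell\theta}/n$, so it suffices to show that $h_u$ and $h_u^*$ are continuous at every $\mu$ with $\mu_u>0$. The series $h_u=\sum_kc^{-k}\PP^S_u(\tau=k)$ converges uniformly in $\mu$. It is thus enough that the probability of each finite path from $u$ be continuous at $\mu$. This is clear if all steps of the path have positive flow at $\mu$. Otherwise, the first step with zero flow starts at a node with $q_i>0$. The probability of that step, and hence of the path, tends to zero as we approach $\mu$. The same argument applies to $h_u^*$.

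\smallskip
\noindent(Step 3: a common point.) The KKM lemma~\cite{KKM} states the following. Suppose that closed subsets of a simplex are indexed by its vertices, and that each face is covered by the sets indexed by the vertices of that face. Then all the sets have a common point. By Step~2 it applies to the sets $\mathcal C_u$, and any common point satisfies the lemma. \qed

\section{Proof of Proposition~\ref{prop:explicit}}\label{app:explicit}

Here $\mu_u=1/(n-1)>1/n$. By Lemma~\ref{lem:tilt}, the skewness bounds reduce to lower bounds on $h_uh_u^*$.

\smallskip
\noindent(Part 1.) The matrix is supported on a tree, so it is reversible. The flow $Q$ is symmetric, so $h=h^*$. If the subtree of $i\ne r$ has $n_i$ nodes, then $S$ moves from $i$ to its parent with probability $n_i/(2n_i-1)\ge1/2$, and otherwise moves to a child. Hence $\varphi_i=e^{-\theta\dist(r,i)}$ satisfies $S\varphi\ge c\varphi$ away from $r$, where $c=\cosh\theta$. The function $\varphi-h$ vanishes at $r$ and satisfies $\varphi-h\le c^{-1}S(\varphi-h)$ elsewhere, so its maximum cannot be positive. Thus $h_uh_u^*\ge\varphi_u^2\ge e^{-\ell\theta}$.

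\smallskip
\noindent(Part 2.) Each step of $\Gamma_u$ has probability at least $1/(2n)$ under $S$, and so does its reverse under $S^*$. Following $\Gamma_u$ from $u$ to the root in each direction gives $h_uh_u^*\ge(2nc)^{-\ell}$.

For the other bound, put $U=-\ln h$. For $a\ge0$, let $N(a)$ be the $\mu$-mass of those $u$ for which $\max_{\Gamma_u}U>a$, and let $\varphi=\min\{e^ah,1\}$. If $U_i\le a$, then $[S\varphi]_i\le1=\varphi_i$. If $U_i>a$, then $i\ne r$ and $[S\varphi]_i\le e^a[Sh]_i=c\varphi_i$. Therefore
\[
\sum_u\mu_u\sum_{(i,j)\in\Gamma_u}\Big(\frac{\varphi_j}{\varphi_i}-1\Big)\le(c-1)\sum_{i:U_i>a}q_i\le(c-1)\ell N(a).
\]
Along $\Gamma_u$, the increments $\chi=\ln(\varphi_j/\varphi_i)$ sum to zero. With $\chi_+=\max\{\chi,0\}$, the inner sum equals
\[
\sum(e^\chi-1-\chi)\ge\frac12\sum\chi_+^2\ge\frac{(\sum\chi_+)^2}{2\ell}.
\]
If $\max_{\Gamma_u}U>a+b$, then $\sum\chi_+>b$, because $\varphi_r=1$. Taking $b=2\ell\sqrt{c-1}$ gives $N(a+b)\le N(a)/2$. After $\lceil\log_2n\rceil$ such steps from $a=0$, we have $N\le1/n$ and hence $N=0$. So $\max U\le b\log_2(2n)$. The same holds for $h^*$, and $h_uh_u^*\ge(2n)^{-6\ell\sqrt{c-1}}$ follows from $4/\ln2<6$.

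Finally, let $s=\ln\kappa\ge9\ln(2n)$ and $\lambda=9\ell\ln(2n)$.
\begin{itemize}
\item If $s\le\lambda$, take $\sqrt{c-1}=s/\lambda\in[1/\ell,1]$. Then $\kappa_\pi\le n\ell^2\kappa^{2/3}\le\kappa$ and $1/\ln c\lesssim D^2\ln^2n/s^2$.
\item If $s>\lambda$, take $c=e^{s/(2\ell)}\ge2$. Then $\kappa_\pi\le n\kappa^{1/9+1/2}\le\kappa$ and $1/\ln c\le4D/s$.
\end{itemize}
In both cases $t_\epsilon(W)\le\lceil\ln(16n\kappa^2/\epsilon)/\ln c\rceil$, which proves the claim. \qed

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

\noindent(Part 1.) The reversible matrix of Proposition~\ref{prop:explicit} has $\beta_\pi=\rho\le\sech\theta$ and, for $\theta\ge1/\ell$, $\kappa_\pi\le2n\ell^2e^{\ell\theta}$. With Theorem~\ref{thm:lower}, this proves the first formula. For $\theta=1$, the same matrix has $1-\beta_\pi\ge1/3$ and $\ln(n\kappa_\pi)\lesssim D+\ln n$.

Conversely, $\ln(n\kappa_\pi)/(1-\beta_\pi)$ is always at least $\ln n$. For $D\ge2$, inequality \eqref{eq:betalower} holds without reversibility. Since $1-\sech t\le t$, it gives $\ln(2n\kappa_\pi)/(1-\beta_\pi)\ge D-1$.

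\smallskip
\noindent(Part 2, upper bound.) Fix $W$, let $P=W^\top$, and put $t=\lceil2\ln n/(1-\beta_\pi)\rceil$. By the definition of $\beta_\pi$,
\[
[P^t]_{ij}\le\pi_j+\beta_\pi^t\sqrt{\pi_j/\pi_i},\qquad\beta_\pi^t\le n^{-2}.
\]
Let $B\ne[n]$ contain a maximizer of $\pi$, and let $i$ maximize $\pi$ outside $B$. Then
\[
\sum_{j\notin B}[P^t]_{ij}\le1-\frac1n+\frac{n-1}{n^2}<1 .
\]
So $\cG$ has a path of length at most $t$ from $i$ to $B$. The time reversal of $P$ has the same $\pi$ and $\beta_\pi$, so there is also such a path from $B$ to $i$. Join shortest paths of the two kinds and erase the loops in the interior. The result is an ear of $B$ of length at most $2t$. Growing $B$ from a maximizer of $\pi$, we obtain $\omega\le2t\le7\ln n/(1-\beta_\pi)$.

\smallskip
\noindent(Part 2, lower bound.) Let $E_1,E_2,\dots$ be ears of length at most $\omega$ that grow a node $o$ to $[n]$. The earlier ears always form a strongly connected digraph, so $E_t$ can be closed into a simple directed cycle through earlier nodes. Give this cycle flow $\eta^t$, where $\eta=1/(4n)$. For this proof only, let $Q$ be the sum of these flows and let $q_i=\sum_jQ_{ij}$. An interior node $i$ of $E_t$ has $q_i\le2\eta^t$.

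For $\varphi\in\RR^n$, let $\cE_t$ be the sum of the squared increments of $\varphi$ along $E_t$, and put
\[
\cE=\sum_{i,j}Q_{ij}(\varphi_i-\varphi_j)^2\ge\sum_t\eta^t\cE_t,\qquad
V=\sum_t\eta^t\sum_{i\text{ interior to }E_t}(\varphi_i-\varphi_o)^2 .
\]
If $E_t$ starts at $j$ and $i$ is interior to it, then $(\varphi_i-\varphi_o)^2\le2\omega\cE_t+2(\varphi_j-\varphi_o)^2$. Also $\eta^t(\varphi_j-\varphi_o)^2\le\eta V$, because $j$ is $o$ or is interior to an earlier ear. Hence $V\le2\omega^2\cE+2n\eta V$, which gives
\begin{equation}\label{eq:poincare}
\sum_iq_i(\varphi_i-\varphi_o)^2\le2V\le8\omega^2\cE .
\end{equation}

Let $P_{ii}=1/2$, let $P_{ij}=Q_{ij}/(2q_i)$ for $j\ne i$, and let $W=P^\top$. Then $\pi$ is proportional to $q$. The standard estimate for lazy chains~\cite{Fill} reads
\[
\sum_iq_i\big(\varphi_i^2-[P\varphi]_i^2\big)=\frac12\sum_{i,j,j'}q_iP_{ij}P_{ij'}(\varphi_j-\varphi_{j'})^2\ge\frac{\cE}{4},
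\]
where we keep only the terms with $j=i$ or $j'=i$. If $\varphi$ has $\pi$-mean zero, then \eqref{eq:poincare} gives $\sum_iq_i\varphi_i^2\le8\omega^2\cE$. Since $\beta_\pi$ is the norm of $P$ on mean-zero functions in $L^2(\pi)$, we get $1-\beta_\pi^2\ge1/(32\omega^2)$, and so $1-\beta_\pi\ge1/(64\omega^2)$. \qed

\section{Convergence of \mgpushdg}\label{app:opt}

Put $\eta=1/\kappa$ and $\hat\sigma^2=\sigma^2/R$. Then $\eta\le1/256$ and $\eta^2\le1/(96n)$. Column-stochasticity gives $\one^\top v^{(k)}=n$, $\bar y^{(k)}=\bar g^{(k)}$ and $\bar x^{(k+1)}=\bar x^{(k)}-\gamma\bar g^{(k)}$.

\smallskip
\noindent(Step 1: contraction.) By Theorem~\ref{thm:main}, $\delta_R\le\eta/2$. In particular $v_i^{(k+1)}\ge n\pi_i/2$. For any vectors $s_1,\dots,s_n$ with sum zero, it follows that
\begin{equation}\label{eq:contract}
\Big\|\sum_j[W^R]_{ij}s_j\Big\|\le\delta_R\pi_i\sum_j\|s_j\|\le\eta\,v_i^{(k+1)}\cdot\frac1n\sum_j\|s_j\| .
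\end{equation}
Define
\begin{gather*}
X_k=\max_i\|w_i^{(k)}-\bar x^{(k)}\|,\qquad Y_k=\frac1n\sum_i\|y_i^{(k)}-v_i^{(k)}\bar g^{(k)}\|,\\
N_k=\frac1n\sum_i\|g_i^{(k)}-\nabla f_i(w_i^{(k)})\|,\qquad G_k=\Big\|\frac1n\sum_i\nabla f_i(w_i^{(k)})\Big\| .
\end{gather*}
Apply \eqref{eq:contract} first to $s_j=x_j^{(k)}-\gamma y_j^{(k)}-v_j^{(k)}\bar x^{(k+1)}$, and then to $s_j=y_j^{(k)}+g_j^{(k+1)}-g_j^{(k)}-v_j^{(k)}\bar g^{(k+1)}$. This yields
\begin{align*}
X_{k+1}&\le\eta(X_k+\gamma Y_k),\\
Y_{k+1}&\le\eta\Big(Y_k+\frac2n\sum_j\|g_j^{(k+1)}-g_j^{(k)}\|\Big)\\
&\le\eta Y_k+2\eta\big(N_k+N_{k+1}+LX_k+LX_{k+1}+\gamma L\|\bar g^{(k)}\|\big).
\end{align*}

\noindent(Step 2: consensus error.) For a random sequence $(a_k)$, write $[a]=(\sum_{k<K}\EE\|a_k\|^2)^{1/2}$. All such norms below are finite by Assumption~\ref{ass}. We have
\[
X_0=0,\qquad(\EE Y_0^2)^{1/2}\le\zeta+\hat\sigma,\qquad[N]\le\sqrt K\hat\sigma,\qquad[\bar g]\le[G]+\sqrt K\hat\sigma .
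\]
Minkowski's inequality and $\gamma L\le1/2$ give $[X]\le2\eta\gamma[Y]$ and
\[
[Y]\le\zeta+\hat\sigma+(\eta+4\eta^2)[Y]+\eta[G]+5\eta\sqrt K\hat\sigma .
\]
Thus $[Y]\le2(\zeta+[G]+2\sqrt K\hat\sigma)$, and
\begin{equation}\label{eq:consensus}
L^2[X]^2\le48\eta^2\gamma^2L^2\big(\zeta^2+[G]^2+4K\hat\sigma^2\big)\le12\eta^2\zeta^2+\frac{[G]^2}2+\frac{\gamma LK\hat\sigma^2}{n}.
\end{equation}

\noindent(Step 3: descent.) Given the past, $\bar g^{(k)}$ has mean $n^{-1}\sum_i\nabla f_i(w_i^{(k)})$ and variance at most $\hat\sigma^2/n$. This mean is within $LX_k$ of $\nabla f(\bar x^{(k)})$. Smoothness, the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$, and $\gamma L\le1/2$ give the usual descent inequality, as in \cite{LHXY}:
\[
\EE f(\bar x^{(k+1)})\le\EE\Big[f(\bar x^{(k)})-\frac\gamma2\|\nabla f(\bar x^{(k)})\|^2-\frac\gamma4G_k^2+\frac{\gamma L^2}2X_k^2\Big]+\frac{\gamma^2L\hat\sigma^2}{2n}.
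\]
Sum over $k<K$ and insert \eqref{eq:consensus}. The terms in $[G]^2$ cancel, leaving
\[
\frac1K\sum_{k<K}\EE\|\nabla f(\bar x^{(k)})\|^2\le\frac{2\Delta}{\gamma K}+\frac{2\gamma L\hat\sigma^2}{n}+\frac{12\zeta^2}{\kappa^2K}.
\]
Substituting the stated $\gamma$ and $K=T/R$ proves Theorem~\ref{thm:opt}. \qed

\end{document}
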